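\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ei}{\mathbb{E}_{\mathrm{iid}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Bin}{\operatorname{Bin}}
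\numberwithin{equation}{section}

\begin{document}

\title{The Limits of Iterative Decoding for Approximate Gradient Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An approximate gradient code lets a master node estimate a sum of gradients when a fraction $\delta$ of the compute nodes straggle. Charles, Papailiopoulos and Ellenberg studied an iteration that runs from a cheap one-step decoder to optimal decoding. Their simulations suggested a trade-off between decoding effort, average-case error and worst-case error. We determine the smallest average error that a sparse code with $s$ tasks per node can reach in $t$ steps, however the step sizes are chosen. In the limit of many nodes it is exactly $\delta^s/\PP(\Bin(s,1-\delta)\le t)$, and the fractional repetition code attains it for every $t$. We then prove the trade-off. Among regular codes whose spectral gap guarantees worst-case error $O(m/s)$, the best $t$-step average error is of order $s^{-1}(1/m+t/s)^{\Theta(t-1)}$. We find the exponent within a factor of two in general, and exactly for codes whose nodes overlap little.
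\end{abstract}

\section{Introduction}

A synchronous distributed computation waits for its slowest machines, known as \emph{stragglers}. Gradient coding \cite{TLDK} avoids this wait by assigning each gradient to several machines, so that the sum can be recovered from those that finish. Exact recovery needs a load proportional to the number of stragglers. Raviv et al.\ \cite{RTTD} showed that approximate recovery is much cheaper. With $s$ tasks per node, an expander gives relative error $O(1/s)$ against any constant fraction of stragglers.

Charles, Papailiopoulos and Ellenberg \cite{CPE} compared two decoders for such codes. One-step decoding rescales the sum of the received messages, while optimal decoding solves a least-squares problem. They linked the two by an iteration whose error is an alternating sum of walk counts, and asked how much this \emph{algorithmic decoding error} could improve their bounds. They also found that the fractional repetition code (FRC) is very accurate under random stragglers but fragile under adversarial ones. From simulations, they concluded that decoding complexity trades off against average- and worst-case performance.

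Later work has concentrated on the two ends of the iteration. Wang, Liu and Shroff \cite{WLS} bounded the load needed under optimal decoding. Glasgow and Wootters \cite{GW} proved the lower bounds closest to ours. If nodes straggle independently with probability $\delta$, an unbiased scheme has error at least $\delta/((1-\delta)s)$ with fixed decoding weights, and at least $\delta^s/(1-\delta^s)$ with any decoder. Codes and bounds for adversarial stragglers appear in \cite{KKR,SW,JZW,MR}, and codes aimed at both straggler models in \cite{CP,GW,DGM}. For an intermediate number of steps, we know of no earlier lower bound over all codes beyond the one for optimal decoding, and of no proof of the trade-off.

\paragraph{Our Contributions}
We first find the best possible error after $t$ steps, for every $t$. The lower bound allows arbitrary real coefficients and step sizes chosen after seeing the stragglers, so it covers the conjugate gradient method. The FRC meets it. Up to normalization, the two bounds of \cite{GW} are the cases $t=1$ and $t=s$.

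We then show that robustness slows decoding. If the spectral gap of a regular code guarantees worst-case error $O(m/s)$, then $t-1$ further steps reduce its average error below $1/s$ by a factor of at most $O(m^2)^{t-1}$. Under a mild restricted isometry condition, the limit is $O(m)^{t-1}$, and we show that this is attained.

Several ingredients are classical. The extremal problem behind Lemma~\ref{lem:row} is solved by the Christoffel function of the binomial distribution. The same quantity bounds the probability that $2t$-wise independent bits all vanish \cite{BGP}. Orthogonal polynomials are a standard tool for average-case iterative methods; see \cite{PS}. The count in Lemma~\ref{lem:full} is in the spirit of the Alon--Boppana bound \cite{Nilli}. The codes in Section~\ref{sec:con} are the stacked biregular codes studied under optimal decoding in \cite{DGM}. Only our $t$-step analysis of them is new. It uses the idea that centered local functions on a tree see only the spectrum of the tree \cite{BSV}.

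\section{Setup}

\subsection{Notation}
Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\ones$ for an all-ones vector, $\ones_S$ for the indicator of a set $S$, and $\ones_{a\times b}$ for an all-ones matrix. We identify a matrix with the bipartite graph of its non-zero entries, and measure distances between rows and columns in this graph. We fix a rational $\delta\in(0,1)$ and put
\[
q=1-\delta,\qquad \omega=q/\delta .
\]
The positive constants $C$ and $c$ depend only on $\delta$ and may change from line to line.

\subsection{Problem Statement}
There are $k$ tasks and $k$ compute nodes, where $\delta k$ is an integer. A \emph{code of load $s$} is a real $k\times k$ matrix $\mG$ with at most $s$ non-zero entries per column. Node $j$ returns the combination of tasks given by column $j$. The columns of the $r=qk$ non-stragglers form a matrix $\mA$, and the master seeks a combination of them that is close to $\ones$. The optimal decoding error is $\err(\mA)=\min_{\vx}\|\mA\vx-\ones\|^2$.

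Let $\xi\in\{0,1\}^k$ indicate the non-stragglers, and let
\[
\mB=\mA\mA^\top=\mG\diag(\xi)\mG^\top .
\]
We write $\EE$ for the average over a uniformly random set of $r$ non-stragglers, which is the model of \cite{CPE}. We write $\Ei$ when nodes instead straggle independently with probability $\delta$.

\medskip\noindent{\bf Decoding:}
The iteration of \cite{CPE} has residual $\vu_t=(\mI-\mB/\nu)^t\ones$ after $t$ steps. With varying step sizes or momentum, the residual becomes $p(\mB)\ones$ for another polynomial $p$ with $p(0)=1$. We allow the best one.

\begin{definition}
For $t\ge1$, the $t$-step error of $\mA$ is
\[
\err_t(\mA)=\min\big\{\|p(\mB)\ones\|^2:\ \deg p\le t,\ p(0)=1\big\}.
\]
\end{definition}

If $p(z)=1-zh(z)$, the decoding vector is $\mA^\top h(\mB)\ones$. The conjugate gradient method for least squares attains $\err_t(\mA)$ with $t$ multiplications by each of $\mA$ and $\mA^\top$. We have $\err(\mA)\le\err_t(\mA)\le\|\vu_t\|^2$. When all columns sum to $s$, the quantity $\err_1(\mA)$ is the one-step error of \cite{CPE} with the best scaling.

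Our first theorem identifies the best possible $t$-step error as
\begin{equation}\label{eq:phi}
\Phi_t(s)=\Bigg(\sum_{l=0}^t\binom sl\omega^l\Bigg)^{-1}=\frac{\delta^s}{\PP(\Bin(s,1-\delta)\le t)} .
\end{equation}

\begin{theorem}\label{thm:main1}
Let $\mG$ have load $s$ and at most $\Delta$ non-zero entries per row, where $\Delta\ge s$. Then
\[
\tfrac1k\,\EE\err_t(\mA)\ \ge\ \Phi_t(s)-(C\Delta)^{2t}k^{-1/4}.
\]
If $s$ is a proper divisor of $k$, the FRC satisfies $\frac1k\EE\err_t(\mA)\le(1-s/k)^{-s}\,\Phi_t(s)$.
\end{theorem}

The two bounds agree up to a factor $1+o(1)$ whenever $\Delta$ is polylogarithmic in $k$ and $t=o(\log k/\log\log k)$. For fixed $t$ and large $s$ we have $\Phi_t(s)\sim t!\,(\delta/(qs))^t$. By \eqref{eq:phi}, coming within a constant factor of the optimal error $\delta^s$ takes $qs-O(\sqrt s)$ steps. For $s=10$ and $\delta=\frac12$, one of the settings simulated in \cite{CPE}, the first three values of $\Phi_t(s)$ are $\frac1{11}$, $\frac1{56}$ and $\frac1{176}$, and the limit is $\frac1{1024}$.

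\medskip\noindent{\bf Robustness:}
Call $\mG$ \emph{$s$-regular} if every row and column has at most $s$ non-zero entries and sums to $s$. The entries may have either sign. Put $\mW=\mG-\frac sk\ones_{k\times k}$.

\begin{definition}
For $1\le m\le s$, an $(s,m)$-code is an $s$-regular code with $\|\mW\|^2\le ms$. It has property $\mathrm{RIP}_t$ if $\|\mG\vx\|^2\ge\frac s2\|\vx\|^2$ for every $\vx$ with at most $t$ non-zero entries.
\end{definition}

The bound of \cite{RTTD} says that an $(s,m)$-code satisfies
\begin{equation}\label{eq:worst}
\tfrac1k\err_1(\mA)\le\frac\delta q\cdot\frac ms\qquad\text{for every set of $\delta k$ stragglers.}
\end{equation}
Lemma~\ref{lem:converse} gives converses, so $m/s$ measures the worst-case one-step error. Non-bipartite Ramanujan graphs allow $m=4$, while the FRC needs $m=s$. By Gershgorin's theorem, a regular $0/1$ code has $\mathrm{RIP}_t$ whenever any two nodes share at most $s/(2t)$ tasks.

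Let $\epsilon_t(s,m)=\liminf_{k\to\infty}\inf_{\mG}\frac1k\EE\err_t(\mA)$, where $\mG$ ranges over $(s,m)$-codes. Define $\epsilon_t^{\mathrm{RIP}}(s,m)$ in the same way, using only codes with $\mathrm{RIP}_t$.

\begin{theorem}\label{thm:main2}
For $C\le m\le s$ and $1\le t\le s/C$,
\[
\frac cs\left[c\left(\frac1{m^2}+\frac ts\right)\right]^{t-1}\le\ \epsilon_t(s,m)\ \le\ \frac Cs\left[C\left(\frac1m+\frac ts\right)\right]^{t-1}.
\]
If also $m\le\delta s/2$ and $t\le s/m$, then
\[
\frac cs\left(\frac cm\right)^{t-1}\le\ \epsilon^{\mathrm{RIP}}_t(s,m)\ \le\ \frac Cs\left(\frac Cm\right)^{t-1}.
\]
\end{theorem}

For fixed $t$, the second statement says that the best codes with $\mathrm{RIP}_t$ satisfy
\[
(\text{average error})\times(\text{worst-case guarantee})^{t-1}=\Theta(s^{-t}).
\]
As an example of the first statement, consider reaching average error $s^{-2}$ for large $s$. Three steps suffice for the FRC. If $m$ is a large constant, so that the worst-case guarantee is $O(1/s)$, the best regular code needs $\Theta(\log s)$ steps.

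These bounds concern iterative and low-degree decoders. They do not bound the running time of arbitrary algorithms.

\section{Fractional Repetition Codes}

The FRC \cite{TLDK} is the block-diagonal matrix with $k/s$ blocks $\ones_{s\times s}$. We first show that it is exactly optimal within a wide class of decoders fixed in advance. We then allow the step sizes to depend on the stragglers.

\subsection{Decoders of Degree $t$}

A \emph{degree-$t$ decoder} is a map $\vx:\{0,1\}^k\to\RR^k$ such that each $x_j$ is a polynomial in $\xi$ of degree at most $t$ that vanishes when $\xi_j=0$. Its coefficients may depend on $\mG$ in any way. Its residual is $\vu=\ones-\mG\vx$. A fixed polynomial $p(z)=1-zh(z)$ of degree at most $t$ gives the degree-$t$ decoder $\diag(\xi)\mG^\top h(\mB)\ones$, whose residual is $p(\mB)\ones$.

Let $\chi_j=(\xi_j-q)/\sqrt{q\delta}$ and $\chi_T=\prod_{j\in T}\chi_j$. The $\chi_T$ are orthonormal under $\Ei$, and a function of degree at most $t$ expands as $f=\sum_{|T|\le t}\hat f(T)\chi_T$. Now $\chi_j=-\omega^{1/2}$ when $\xi_j=0$, and $\chi_j=\omega^{-1/2}$ when $\xi_j=1$. So if $\hat f$ is supported on a family $\mathcal F$, the Cauchy--Schwarz inequality gives
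\begin{equation}\label{eq:eval}
f(\mathbf 0)^2\le\Ei[f^2]\sum_{T\in\mathcal F}\omega^{|T|},\qquad
f(\ones)^2\le\Ei[f^2]\sum_{T\in\mathcal F}\omega^{-|T|}.
\end{equation}

\begin{lemma}\label{lem:row}
If row $i$ of $\mG$ has $d$ non-zero entries, every degree-$t$ decoder has $\Ei u_i^2\ge\Phi_t(d)$.
\end{lemma}

\begin{proof}
Condition on the nodes that do not hold task $i$. Then $u_i$ has degree at most $t$ in the remaining $d$ variables, and it equals $1$ when they all vanish. Apply the first inequality of \eqref{eq:eval} and average.
\end{proof}

\begin{lemma}\label{lem:convex}
If non-negative integers $d_1,\dots,d_k$ have average at most $s$, then $\sum_i\Phi_t(d_i)\ge k\Phi_t(s)$.
\end{lemma}

\begin{proof}
Let $F(d)=1/\Phi_t(d)$, which is non-decreasing. Pascal's rule gives
\[
\frac{F(d+1)}{F(d)}=1+\omega-\omega^{t+1}\,\frac{\binom dt}{F(d)} .
\]
The last fraction is zero for $d<t$. It is non-decreasing for $d\ge t$, because $\binom dl/\binom dt$ is non-increasing in $d$ for each $l\le t$. Hence $\Phi_t$ is log-convex, and so convex, on the non-negative integers. Apply Jensen's inequality to its piecewise linear extension, which is non-increasing.
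\end{proof}

\begin{theorem}\label{thm:exact}
For every code of load $s$ and every degree-$t$ decoder, $\Ei\|\vu\|^2\ge k\Phi_t(s)$. For the FRC, equality holds with $\vu=p(\mB)\ones$, for a polynomial $p$ depending only on $s$, $t$ and $\delta$.
\end{theorem}

\begin{proof}
The rows have at most $s$ non-zero entries on average, so Lemmas~\ref{lem:row} and~\ref{lem:convex} give the inequality.

For the FRC, let $N$ be the set of nodes in one block, and let $X=\sum_{j\in N}\xi_j$. The function
\[
f=\Phi_t(s)\sum_{T\subseteq N,\ |T|\le t}(-\omega^{1/2})^{|T|}\chi_T
\]
has $f(\mathbf 0)=1$ and $\Ei f^2=\Phi_t(s)$. It is symmetric and has degree at most $t$, so $f=P(X)$ for a polynomial $P$ of degree at most $t$ with $P(0)=1$. On this block, every entry of $\mB^l\ones$ equals $(sX)^l$. Taking $p(z)=P(z/s)$ makes every entry of $p(\mB)\ones$ on the block equal to $f$.
\end{proof}

\subsection{Adaptive Step Sizes}

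The polynomial attaining $\err_t(\mA)$ depends on $\xi$, so its residual need not have low degree. We show that $t$ adaptively chosen numbers cannot help many rows at once. We use two standard facts.
\begin{enumerate}
\item[(F1)] If $Y$ has degree at most $t$ in $\xi$, then $\Ei Y^4\le\beta^t(\Ei Y^2)^2$, where $\beta=9/\min(q,\delta)$ \cite[Theorem 10.21]{OD}.
\item[(F2)] If $\vy_1,\dots,\vy_n$ are independent random points of $\RR^{t+1}$, the expected supremum over open half-spaces $Q$ of $\big|\sum_i(1[\vy_i\in Q]-\PP(\vy_i\in Q))\big|$ is $O(\sqrt{tn})$. This is the Vapnik--Chervonenkis bound \cite[Section 8.3]{V}, whose proof by symmetrization does not need identical distributions.
\end{enumerate}

\begin{lemma}\label{lem:adapt}
Let every row and column of $\mG$ have at most $\Delta$ non-zero entries. Let $\mathcal P$ be a set of polynomials of degree at most $t$ with $p(0)=1$. Suppose that for every set of $r$ non-stragglers, some $p\in\mathcal P$ attains $\err_t(\mA)$. Then for every $L\ge1$,
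\[
\tfrac1k\,\EE\err_t(\mA)\ \ge\ \inf_{p\in\mathcal P}\ \frac1k\sum_{i=1}^k\min\big\{L,\ \Ei(p(\mB)\ones)_i^2\big\}\ -\ L(C\Delta)^{2t}k^{-1/4}.
\]
\end{lemma}

\begin{proof}
Put $K=Lk^{1/4}$ and $Z_p(\xi)=\frac1k\sum_i\min\{K,(p(\mB)\ones)_i^2\}$. For every set of $r$ non-stragglers, $\frac1k\err_t(\mA)\ge\inf_{p\in\mathcal P}Z_p$.

The entry $(p(\mB)\ones)_i$ is the inner product of the coefficient vector of $p$ with $\vy_i=((\mB^l\ones)_i)_{0\le l\le t}$. The point $\vy_i$ depends only on nodes within distance $2t-1$ of row $i$. So each $\vy_i$ depends on at most $\Delta^{2t-1}$ nodes, and each node affects at most $\Delta^{2t-1}$ of the $\vy_i$.

We first pass to independent stragglers. Given an independent sample $\xi$, add or remove uniformly random non-stragglers until exactly $r$ remain. The result is uniform, and the expected number of changes is at most $\sqrt k$. Hence
\[
\EE\inf_pZ_p\ \ge\ \Ei\inf_pZ_p-K\Delta^{2t-1}k^{-1/2}.
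\]

Next we exchange the infimum and the expectation. Greedy coloring splits the rows into at most $\Delta^{4t-2}$ classes, in each of which the $\vy_i$ depend on disjoint sets of nodes. We have
\[
Z_p=\frac1k\int_0^K\#\{i:|(p(\mB)\ones)_i|>\sqrt z\}\,dz,
\]
and the condition on $i$ says that $\vy_i$ lies in one of two disjoint open half-spaces. Apply (F2) to each class, and sum over the classes using Cauchy--Schwarz. This gives
\[
\Ei\sup_p|Z_p-\Ei Z_p|\le CK\sqrt t\,\Delta^{2t-1}k^{-1/2}.
\]

Finally we remove the truncation. Let $Y=(p(\mB)\ones)_i$. If $\Ei Y^2>L$, scale $Y$ down so that $\Ei Y^2=L$, which can only decrease $\min\{K,Y^2\}$. Since $\min\{K,Y^2\}\ge Y^2-Y^4/K$, fact (F1) gives
\[
\Ei\min\{K,Y^2\}\ge\min\{L,\Ei Y^2\}-\beta^tL^2/K .
\]
The three losses total at most $L(C\Delta)^{2t}k^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main1}]
Apply Lemma~\ref{lem:adapt} with $L=1$ and all admissible polynomials. Since $\Phi_t\le1$, Lemmas~\ref{lem:row} and~\ref{lem:convex} give the lower bound.

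For the upper bound, use the polynomial from Theorem~\ref{thm:exact}. Under $\EE$, a given pattern of $a$ non-stragglers and $s-a$ stragglers in a block has probability at most $r^a(k-r)^{s-a}/(k-s)^s$. This is $(1-s/k)^{-s}$ times its probability under $\Ei$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main1} gives the limit of the walk-counting method proposed in \cite{CPE}. Let $a_l=\ones^\top\mB^l\ones$ be the weighted number of walks of length $2l$ between rows. Suppose that $\err(\mA)\le\sum_{l\le2t}c_la_l$ holds for all real matrices $\mA$. Testing on $1\times1$ matrices shows that $P(z)=\sum c_lz^l$ is non-negative on $[0,\infty)$, with $P(0)\ge1$. Such a polynomial has the form $p^2+zh^2$ with $\deg p\le t$, by the Markov--Luk\'acs theorem. Hence $\sum c_la_l\ge\err_t(\mA)$.
\end{remark}

\section{Adversarial Stragglers}

An adversary can give the FRC a constant relative error by removing whole blocks \cite{CPE}. We now show that the spectral gap which prevents such attacks also prevents fast decoding.

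\subsection{Worst-case Error and the Spectral Gap}

Let $\mG$ be $s$-regular, and let $S$ be a set of $\alpha k<k$ stragglers. Then $\mA\ones=s(1-\alpha)\ones-\mW\ones_S$, and the two terms are orthogonal. Optimizing the scaling gives
\begin{equation}\label{eq:onestep}
\tfrac1k\err_1(\mA)=\frac{w}{(1-\alpha)^2+w},\qquad w=\frac{\|\mW\ones_S\|^2}{s^2k}.
\end{equation}
Since $\mW\ones=\mathbf 0$, we have $\|\mW\ones_S\|^2\le\alpha(1-\alpha)k\|\mW\|^2$, which proves \eqref{eq:worst}. The next lemma shows that little is lost in this bound. Its two parts adapt converse mixing lemmas from \cite{BL} and \cite{CZ}.

\begin{lemma}\label{lem:converse}
Let $\mG$ be $s$-regular with $2\le s\le k/2$.
\begin{enumerate}
\item[(a)] Let $\eta\le1$. If $\err_1(\mA)\le\eta|S|$ for every straggler set with $|S|\le k/2$, then $\|\mW\|^2/s^2\le C\eta\log s$.
\item[(b)] If the symmetries of $\mG$ act transitively on its columns, then some set of $\delta k$ stragglers has $\frac1k\err_1(\mA)\ge c\min\{1,\|\mW\|^2/s^2\}$.
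\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mM=\mW^\top\mW=\mG^\top\mG-\frac{s^2}k\ones_{k\times k}$.

(a) Put $a=2\eta s^2$. By \eqref{eq:onestep}, $\|\mW\ones_S\|^2\le a|S|$ when $|S|\le k/2$, and taking complements extends this to all $S$. So $|\ones_S^\top\mM\ones_T|\le a\sqrt{|S||T|}$ for all $S$ and $T$. By \cite[Lemma 3.3]{BL}, a symmetric matrix with this property, whose rows have $\ell_1$-norm at most $D\ge a$, has norm $O(a(1+\log(D/a)))$. The entries of $\mM$ are at most $a$ in absolute value, and at most $s^2$ in each row differ from $-s^2/k$. Also $a\ge\mM_{jj}\ge s-s^2/k\ge1$. We may therefore take $D=2s^2a$.

(b) The projection onto the top eigenspace of $\mM$ has constant diagonal. A standard Gaussian vector in that space therefore has coordinates of equal variance. Comparing its expected $\ell_1$- and $\ell_2$-norms yields a unit top eigenvector $\vv$ with $\|\vv\|_1\ge\sqrt{2k/\pi}$. Let $S$ index the $\delta k$ largest entries of $\vv$. Since $\vv\perp\ones$, we have $\vv^\top\ones_S\ge\frac12\min(q,\delta)\|\vv\|_1$. Hence $\|\mW\ones_S\|^2\ge ck\|\mW\|^2$, and \eqref{eq:onestep} finishes the proof.
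\end{proof}

\subsection{Robust Codes Decode Slowly}

Lemma~\ref{lem:row} evaluated the residual when all holders of a task straggle. We now evaluate it when no node straggles. A spectral gap forces all but one root of the best polynomial to be small, so the residual is very large at this point. A sparse polynomial in $\xi$ cannot be that large at one point and tiny on average.

\begin{lemma}\label{lem:full}
Let $\mG$ be $s$-regular, and let $p$ have degree at most $t$. For every row $i$,
\[
\Ei(p(\mB)\ones)_i^2\ge q^t s^{1-2t}\,p(s^2)^2 .
\]
\end{lemma}

\begin{proof}
Let $f(\xi)=(p(\mB)\ones)_i$. Since $\mG\mG^\top\ones=s^2\ones$, we have $f(\ones)=p(s^2)$.

Call $(j_1,\dots,j_l)$ a \emph{chain} if node $j_1$ holds task $i$ and consecutive nodes, which may be equal, share a task. Every non-constant monomial of $f$ has the form $\xi_{j_1}\cdots\xi_{j_l}$ for a chain with $l\le t$. Repeating the last node extends any chain to length $t$, and there are at most $s^{2t-1}$ chains of length $t$. So $\hat f$ is supported on subsets of at most $s^{2t-1}$ sets of size at most $t$. The subsets of one such set contribute at most $(1+1/\omega)^t=q^{-t}$ to the second sum in \eqref{eq:eval}.
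\end{proof}

\begin{lemma}\label{lem:roots}
Let $\mG$ be an $(s,m)$-code with $m\le\delta s/2$. For every set of $r$ non-stragglers, $\err_t(\mA)$ is attained by a polynomial of the form
\begin{equation}\label{eq:roots}
p(z)=\prod_{a=1}^t\Big(1-\frac z{\nu_a}\Big),\qquad 0<\nu_1\le\Big(1-\frac\delta2\Big)s^2,\qquad 0<\nu_2,\dots,\nu_t\le ms .
\end{equation}
\end{lemma}

\begin{proof}
We have $\mB\preceq\mG\mG^\top=\frac{s^2}k\ones_{k\times k}+\mW\mW^\top$, so at most one eigenvalue of $\mB$ exceeds $ms$. Also $\mA^\top\mA$ is $\frac{s^2}k\ones_{r\times r}$ plus a principal submatrix of $\mW^\top\mW$. Hence $\|\mB\|\le qs^2+ms\le(1-\delta/2)s^2$.

Let $\mu$ be the spectral measure of $\mB$ at $\ones$, so that $\|p(\mB)\ones\|^2=\int p^2\,d\mu$. If $\mu$ has at most $t$ positive atoms, take them as roots and put any remaining roots at $ms$. The value is $\mu(\{0\})$, which is optimal.

Otherwise, let $p$ be a minimizer. It satisfies $\int p(z)h(z)\,z\,d\mu=0$ for all $h$ of degree less than $t$, so it is the $t$th orthogonal polynomial of the measure $z\,d\mu$. It therefore has $t$ simple roots, strictly between the smallest and largest positive atoms \cite[Section 3.3]{Sz}. Suppose two roots $\nu,\nu'$ exceed $ms$. Every atom other than the largest is at most $ms$, so $(z-\nu)(z-\nu')$ is positive at all atoms. Taking $h(z)=p(z)/((z-\nu)(z-\nu'))$ then makes the integral positive, a contradiction.
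\end{proof}

\begin{theorem}\label{thm:slow}
Every $(s,m)$-code with $m\le\delta s/2$ satisfies
\[
\tfrac1k\,\EE\err_t(\mA)\ \ge\ \frac{q\delta^2}{4s}\Big(\frac q{4m^2}\Big)^{t-1}-(Cs)^{2t}k^{-1/4}.
\]
\end{theorem}

\begin{proof}
A polynomial of the form \eqref{eq:roots} has
\[
|p(s^2)|\ge\frac\delta2\Big(\frac sm-1\Big)^{t-1}\ge\frac\delta2\Big(\frac s{2m}\Big)^{t-1}.
\]
By Lemma~\ref{lem:full}, every row then has $\Ei(p(\mB)\ones)_i^2\ge\frac{q\delta^2}{4s}(\frac q{4m^2})^{t-1}$. This number is at most $1$. Apply Lemma~\ref{lem:adapt} with $L=1$ and the family \eqref{eq:roots}.
\end{proof}

\subsection{Codes with the Restricted Isometry Property}

Under $\mathrm{RIP}_t$ we can replace $m^2$ by $m$, and we can also handle all degree-$t$ decoders. Each Fourier level of the decoder creates an error that must either be accepted or be cancelled using the next level. The spectral gap limits how cheaply it can be cancelled.

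\begin{theorem}\label{thm:rip}
Let $\mG$ be an $(s,m)$-code with $\mathrm{RIP}_t$, and let $k\ge4st$. Every degree-$t$ decoder has
\[
\tfrac1k\,\Ei\|\vu\|^2\ \ge\ \Psi:=\Bigg(1+4\omega s\sum_{a=0}^{t-1}(4\omega m)^a\Bigg)^{-1}.
\]
If $m\le\delta s/2$, then also $\frac1k\EE\err_t(\mA)\ge\Psi-O_{s,t,\delta}(k^{-1/4})$.
\end{theorem}

\begin{proof}
For every vector $\vy$ we have $\|\mW\vy\|^2=\|\mG\vy\|^2-\frac{s^2}k(\ones^\top\vy)^2$. So $\|\mW\vy\|\le\|\mG\vy\|$. If $\vy$ has at most $t$ non-zero entries, then $\|\mW\vy\|^2\ge\frac s4\|\vy\|^2$.

Expand the decoder as $\vx=\sum_T\hat\vx(T)\chi_T$. Since $x_j$ vanishes when $\chi_j=-\omega^{1/2}$,
\begin{equation}\label{eq:constraint}
\hat x_j(T)=\omega^{1/2}\,\hat x_j(T\cup\{j\})\qquad\text{for }j\notin T.
\end{equation}
Define
\[
E_l=\sum_{|T|=l}\|\hat\vu(T)\|^2,\qquad D_l=\frac s4\sum_{|T|=l}\ \sum_{j\in T}\hat x_j(T)^2 .
\]
Then $\Ei\|\vu\|^2=\sum_{l=0}^tE_l$ and $D_{t+1}=0$. Split $\hat\vx(T)=\vy_T+\vy_T'$ into its parts on $T$ and off $T$. By \eqref{eq:constraint}, $\sum_{|T|=l}\|\vy_T'\|^2=4\omega D_{l+1}/s$.

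For $1\le|T|\le t$ we have $\hat\vu(T)=-\mG\hat\vx(T)$, so
\[
\tfrac{\sqrt s}2\|\vy_T\|\le\|\mW\vy_T\|\le\|\hat\vu(T)\|+\sqrt{ms}\,\|\vy_T'\| .
\]
Taking $\ell_2$-norms over $|T|=l$ gives $\sqrt{D_l}\le\sqrt{E_l}+\sqrt{4\omega mD_{l+1}}$. At level zero, $\|\mG\|=s$ gives
\[
\sqrt k\le\sqrt{E_0}+s\|\hat\vx(\emptyset)\|=\sqrt{E_0}+\sqrt{4\omega sD_1}.
\]
Chaining these inequalities,
\[
\sqrt k\le\sqrt{E_0}+\sqrt{4\omega s}\,\sum_{l=1}^t(4\omega m)^{(l-1)/2}\sqrt{E_l}.
\]
Cauchy--Schwarz now proves the first claim.

For the second claim, let $p$ have the form \eqref{eq:roots}. If $p(s^2)^2\ge q^{-t}s^{2t-1}$, then Lemma~\ref{lem:full} gives $\Ei(p(\mB)\ones)_i^2\ge1\ge\Psi$ for every row. Otherwise, since each factor $s^2/\nu_a-1$ is at least $\delta/2$, every $1/\nu_a$ is bounded in terms of $s$, $t$ and $\delta$. Each row of $\mB$ has at most $s^2$ non-zero entries, each at most $s^2$ in absolute value. Hence $(p(\mB)\ones)_i^2\le L$ for all $i$ and $\xi$, for some $L=L(s,t,\delta)\ge1$. Apply Lemma~\ref{lem:adapt} with this $L$. In the second case the cap $L$ has no effect, and the first claim applies.
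\end{proof}

\section{Stacked Biregular Codes}\label{sec:con}

We now give the matching construction. Let $s=Rd$ with $d\ge3$, and let $R$ divide $k$. Let $\mH$ be a $(k/R)\times k$ matrix of zeros and ones with row sums $s$ and column sums $d$. Repeating each row $R$ times gives an $s$-regular code $\mG$. We require that
\begin{equation}\label{eq:H}
\mH\text{ has girth greater than }4t+5\text{ and second singular value at most }2\sqrt s .
\end{equation}

Such matrices exist for fixed $s,d,t$ and all large $k$ divisible by $R$. Indeed, a uniformly random biregular graph has second singular value at most $\sqrt{s-1}+\sqrt{d-1}+o(1)$ with probability tending to one \cite{BDH}. Its short cycle counts are asymptotically independent Poisson variables \cite{DZ}, so it has the required girth with probability bounded away from zero.

Repeating rows multiplies singular values by $\sqrt R$, so $\|\mW\|^2\le4Rs$. Two nodes share at most $R$ tasks, so $\mG$ has $\mathrm{RIP}_t$ when $d\ge2t$.

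\begin{lemma}\label{lem:tree}
Let $\mH_\infty$ be the biadjacency operator of the infinite tree whose rows have degree $s$ and whose columns have degree $d\le s$. Then $\|\mH_\infty\|^2\le4s$ and $\|\mH_\infty\mH_\infty^\top-s\mI\|\le3\sqrt{sd}$.
\end{lemma}

\begin{proof}
Root the tree at a column. Write $\mH_\infty=\mU+\mV$, where $\mU$ joins each row to its parent and $\mV$ joins each row to its children. Then $\mU^\top\mU$ is diagonal with entries at most $d$, and $\mV\mV^\top=(s-1)\mI$. This gives the first bound. For the second,
\[
\mH_\infty\mH_\infty^\top-s\mI=(\mU\mU^\top-\mI)+\mU\mV^\top+\mV\mU^\top
\]
has norm at most $d+2\sqrt{sd}$.
\end{proof}

\begin{theorem}\label{thm:con}
Assume \eqref{eq:H} and $d+t\le q^2s/144$. There is a polynomial $p$ of degree $t$, independent of $k$ and with $p(0)=1$, such that
\[
\tfrac1k\,\Ei\|p(\mB)\ones\|^2\le\frac{4\delta}{qs}\left(\frac{36(d+t)}{q^2s}\right)^{t-1}.
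\]
The same bound holds for $\frac1k\EE\err_t(\mA)$, up to an additive $o(1)$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Repeating rows only rescales the argument of $p$ and repeats the entries of the residual. We may therefore work with $\mH$. In this proof, put $b=k/R$ and $\mB=\sum_j\xi_j\vh_j\vh_j^\top$, where $\vh_j\in\RR^b$ is column $j$ of $\mH$. For a random vector $\vf$, let
\[
\|\vf\|_*^2=\tfrac1b\,\Ei\|\vf\|^2=\tfrac1b\sum_T\|\hat\vf(T)\|^2 .
\]

\emph{The polynomial.} Define random vectors of mean zero by
\[
\vf_1=\mB\ones-qsd\,\ones,\qquad \vf_{a+1}=(\mB-qs\mI)\vf_a-\Ei[\mB\vf_a]\quad(1\le a<t).
\]
Since $\vf_1=d\,\mH(\xi-q\ones)$, we have $\|\vf_1\|_*^2=q\delta sd^2$. The balls of radius $2t$ around the rows are isomorphic trees, so $\Ei[\mB^l\ones]$ is a multiple of $\ones$ for each $l\le t$. By induction, $\Ei[\mB\vf_a]=c_a\ones$ and $\vf_a=p_a(\mB)\ones$, where
\begin{equation}\label{eq:rec}
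p_1(z)=z-qsd,\qquad p_{a+1}(z)=(z-qs)p_a(z)-c_a .
\end{equation}
The constants $c_a$ do not depend on $k$. They satisfy $c_a=\frac1b\Ei[\ones^\top\mB\vf_a]=\frac1b\Ei[\vf_1^\top\vf_a]$, so $|c_a|\le\|\vf_1\|_*\|\vf_a\|_*$.

\emph{Growth of the vectors.} We claim that
\begin{equation}\label{eq:growth}
\|\vf_{a+1}\|_*\le6\sqrt{s(d+t)}\,\|\vf_a\|_* .
\end{equation}
Put $\sigma=\sqrt{q\delta}\le\frac12$. Then $\xi_j=q+\sigma\chi_j$ and $\sigma\chi_j^2=\sigma+(\delta-q)\chi_j$. Writing $\vf=\vf_a$, we get for $1\le|T|\le t$
\begin{align*}
\hat\vf_{a+1}(T)={}&q(\mH\mH^\top-s\mI)\hat\vf(T)+(\delta-q)\sum_{j\in T}\vh_j\vh_j^\top\hat\vf(T)\\
&+\sigma\sum_{j\in T}\vh_j\vh_j^\top\hat\vf(T\setminus\{j\})+\sigma\sum_{j\notin T}\vh_j\vh_j^\top\hat\vf(T\cup\{j\}).
\end{align*}
All other coefficients of $\vf_{a+1}$ vanish. We bound the four terms in $\ell_2$ over $T$, using two observations.

First, distinct columns of $\mH$ share at most one row. So the submatrix $\mH_T$ on any set $T$ of at most $t$ columns has $\|\mH_T\|^2\le d+t$.

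Second, $\hat\vf(\emptyset)=\mathbf 0$, and for $U\ne\emptyset$ the vector $\hat\vf(U)$ is supported within distance $2t-1$ of any one column in $U$. The ball of radius $2t+2$ around that column is a tree. So $\mH^\top$ and $\mH\mH^\top$ act on $\hat\vf(U)$ as they do on the infinite tree, and Lemma~\ref{lem:tree} applies.

The first term thus contributes at most $3\sqrt{sd}\,\|\vf\|_*$, and the second at most $(d+t)\|\vf\|_*$. The squared norms of the third term sum to at most
\[
\sigma^2(d+t)\sum_T\sum_{j\in T}\big(\vh_j^\top\hat\vf(T\setminus\{j\})\big)^2
\le\sigma^2(d+t)\sum_U\|\mH^\top\hat\vf(U)\|^2
\le s(d+t)\sum_U\|\hat\vf(U)\|^2 .
\]
In the fourth term, a column $j$ contributes only if it is within distance $2t$ of a fixed column of $T$. So Lemma~\ref{lem:tree} applies to this combination of columns, and the squared norms sum to at most
\[
4s\sigma^2\sum_T\sum_{j\notin T}\big(\vh_j^\top\hat\vf(T\cup\{j\})\big)^2
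\le s\sum_U\|\mH_U^\top\hat\vf(U)\|^2
\le s(d+t)\sum_U\|\hat\vf(U)\|^2 .
\]
Adding the four bounds and using $d+t\le s$ proves \eqref{eq:growth}.

\emph{Normalization.} Let $\theta=\frac6q\sqrt{(d+t)/s}$, which is at most $\frac12$. By \eqref{eq:growth},
\[
\|\vf_a\|_*\le(\theta qs)^{a-1}\|\vf_1\|_*,\qquad |c_a|\le(\theta qs)^{a-1}q\delta sd^2 .
\]
Evaluating \eqref{eq:rec} at zero, and using $d\le qs/4$, gives
\[
\frac{|p_t(0)|}{(qs)^{t-1}}\ \ge\ qsd-\sum_{a=1}^{t-1}\frac{|c_a|}{(qs)^a}\ \ge\ qsd-2\delta d^2\ \ge\ \frac{qsd}2 .
\]
Hence $p=p_t/p_t(0)$ satisfies
\[
\|p(\mB)\ones\|_*^2\le\frac{4\theta^{2t-2}\,q\delta sd^2}{(qsd)^2}=\frac{4\delta}{qs}\,\theta^{2t-2}.
\]

Finally, each entry of $p(\mB)\ones$ is a bounded function of a bounded number of the $\xi_j$, uniformly in $k$. Replacing $\Ei$ by $\EE$ therefore changes its mean square by $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
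For the upper bounds, let $R=\lfloor m/8\rfloor$, $d=\lfloor s/R\rfloor$ and $s'=Rd$. Then $s/2\le s'\le s$ and $8\le d\le16s/m$. Take the stacked code of load $s'$ and multiply it by $s/s'$, which does not change $\err_t$. The result is $s$-regular with $\|\mW\|^2\le8Rs\le ms$. For $C$ large enough, $d+t\le q^2s'/144$, so Theorem~\ref{thm:con} gives
\[
\epsilon_t(s,m)\le\frac{8\delta}{qs}\left[\frac{72}{q^2}\left(\frac{16}m+\frac ts\right)\right]^{t-1}.
\]
If $t\le s/m$, then $d\ge2t$, so the code has $\mathrm{RIP}_t$. In that case also $t/s\le1/m$.

For the lower bounds, $\sum_{l\le t}\binom sl\le(es/t)^t$ gives $\Phi_t(s)\ge\frac cs(ct/s)^{t-1}$. Theorem~\ref{thm:main1} gives this bound on $\epsilon_t(s,m)$. If $m\le\delta s/2$, Theorem~\ref{thm:slow} also gives $\frac cs(c/m^2)^{t-1}$, and we take the larger of the two. If $m>\delta s/2$, then $1/m^2\le Ct/s$ and the first bound suffices. The lower bound on $\epsilon_t^{\mathrm{RIP}}(s,m)$ follows from Theorem~\ref{thm:rip}.
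\end{proof}

\section{Conclusion and Open Problems}

We found the best error that iterative decoding can achieve at every step, and showed that the FRC achieves it. We also showed that a spectral worst-case guarantee limits the speed of decoding, and that stacked biregular codes come close to this limit. Three questions remain.

\medskip
{\bf The factor of two:} Without $\mathrm{RIP}_t$, our bounds on the rate per step are $1/m^2$ and $1/m$. We conjecture that $1/m$ is correct for $\err_t$ over all regular codes, but we have not proved it.

\medskip
{\bf Other forms of robustness:} The parameter $m$ describes the worst-case error of one-step decoding. A code may be more robust than $m$ suggests if the master spends many steps on bad straggler sets. What is the trade-off when the worst case is measured by $\err_t$ itself, or when the code is irregular?

\medskip
{\bf Many adaptive steps:} Theorem~\ref{thm:exact} holds for all $k$, $s$ and $t$, but Lemma~\ref{lem:adapt} needs $\Delta^t$ to be a small power of $k$. Does \eqref{eq:phi} still describe adaptive decoding when $s$ and $t$ are both proportional to $\log k$?

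\end{document}
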